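# Fast Margin Maximization in Deep Networks via Stratification

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that stochastic gradient descent on a deep ReLU network with an exponentially-tailed loss converges in direction to a KKT point of the maximum-margin problem. This holds for any constant step size and constant momentum factor, under a condition on the trajectory which is also necessary. To our knowledge, directional convergence for general deep networks was previously known only in continuous time or under smoothness. The proof also gives rates. The margin and direction converge as $(\ln\ln t)^{-c}$ with constant steps, which is tight up to the exponent, and as $t^{-c}$ with suitably normalized steps; here $c>0$ depends on the network and data. For linear predictors, we also show that adaptive sampling with momentum factor $t/(t+1)$ has margin rate $\mathcal O(1/t)$, answering a question of Ji, Srebro and Telgarsky.

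## 1 Introduction

A deep network can fit its training set in many ways, and the optimizer decides which one is returned. In classification, the prevailing account of this decision is *margin maximization*.

For linear predictors, this account comes with rates: $\mathcal O(1/\ln t)$ for gradient descent (Soudry et al., 2018), $\mathcal O(1/t)$ with normalized steps (Ji & Telgarsky, 2021), and $\widetilde{\mathcal O}(1/t^2)$ with momentum (Ji et al., 2021). The last of these works studies deep networks experimentally. It trains a ReLU network with stochastic gradient descent (SGD), while the convergence theorem it cites concerns gradient flow (Ji & Telgarsky, 2020).

The obstacle to closing this gap is nonsmoothness. Gradient flow converges in direction because its normalized path has finite length. Discrete iterates instead bounce across the kinks of the network, so there is no descent lemma, and the normalized path can have infinite length.

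**Contributions.** Our main result, Theorem 3.1, establishes directional convergence for the discrete, stochastic methods themselves. It allows minibatches, momentum, and the derivatives returned by backpropagation. It also shows that normalized steps give a polynomial margin rate at every depth.

The main tool is an ascent inequality for curves which follow a nonsmooth gradient flow only up to an error $\delta$ (Theorem 3.5). Such a curve can be cut into pieces whose *net* displacements agree with smooth gradient steps, with total error a power of $\delta$. The oscillation inside a piece is never counted.

Section 4 returns to linear predictors and analyzes the stochastic momentum method left open by Ji et al. (2021). Section 5 covers biases, skip connections and activations such as GELU. Section 6 gives an example where normalization reduces doubly exponential time to polynomial time. Open problems appear in Section 7, and the remaining proofs are in the appendices.

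### 1.1 Related Work

Lyu & Li (2020) showed that limit directions of gradient flow on homogeneous networks are KKT points, and treated gradient descent on smooth networks. Ji & Telgarsky (2020) proved that the direction of the flow converges. Cai et al. (2025) extended these results to nearly homogeneous networks, assuming smoothness in discrete time; Section 5 follows their idea of keeping the top-degree part of a network.

The closest work is that of Schechtman & Schreuder (2025), who showed that limit directions of SGD on nonsmooth homogeneous networks are critical for the margin, provided the margin stays positive. We use their view of the normalized iterates as a stochastic approximation on the sphere. Uniqueness of the limit and the rates are what is added here.

In nonsmooth optimization, Davis et al. (2020) and Bolte & Pauwels (2021) proved that limit points of stochastic subgradient methods are critical. Lai & Song (2025) proved that bounded deterministic subgradient sequences with steps of order $1/t$ converge on semialgebraic functions, and Chzhen & Schechtman (2026) obtained rates by related methods. Surrounding strata by neighborhoods of polynomially separated radii is an idea from that line of work. Our decomposition by first and last visits needs only $C^1$ strata, and tolerates noise, momentum, and a softmax in place of the minimum. The passage from gradient bounds to length bounds is due to Łojasiewicz and Kurdyka (see Kurdyka, 1998).

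For linear predictors, constant momentum was analyzed by Wang et al. (2022), and acceleration was developed further by Wang et al. (2023). The worst-case number of matrix-vector products a deterministic method needs for margin error $\epsilon$ is now known to be $\widetilde\Theta(\epsilon^{-2/3})$ (Kornowski & Shamir, 2024; Karmarkar et al., 2026).

## 2 Notation

Let $\|\cdot\|$ be the Euclidean norm, $\mathbb S$ the unit sphere in $\mathbb R^d$, and $\Delta_n$ the probability simplex. Positive constants $C,c$ may change between occurrences.

A set or map is *semialgebraic* if it, or its graph, is a finite Boolean combination of polynomial inequalities. We use the following standard facts (Bochnak et al., 1998; van den Dries, 1998).

- First-order formulas define semialgebraic sets, and semialgebraic families of nonempty sets admit semialgebraic selections.
- A semialgebraic function of one variable is piecewise $C^1$ and monotone, with one-sided Puiseux expansions. The number of pieces is bounded in semialgebraic families.
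- A closed semialgebraic set has a *stratification* compatible with any finitely many semialgebraic subsets. This is a finite partition into semialgebraic $C^1$ manifolds, each of whose frontiers is a union of strata of lower dimension.

A *conservative field* for a locally Lipschitz function $h$ is a locally bounded set-valued map $D$ with closed graph and nonempty convex values which obeys the chain rule: along every absolutely continuous curve, for almost every $\tau$,
$$\tfrac{d}{d\tau}h(w(\tau))=\langle v,\dot w(\tau)\rangle\quad\text{for all }v\in D(w(\tau)).$$
The Clarke subdifferential of a locally Lipschitz semialgebraic function is an example. If $h$ and $D$ are semialgebraic, then $\mathbb R^d$ has a stratification such that, on each stratum $M$, the restriction $h|_M$ is $C^1$ and every $v\in D(y)$ projects onto the tangent space $T_yM$ as $\nabla(h|_M)(y)$ (Bolte & Pauwels, 2021). This *projection formula* is inherited by finer stratifications.

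**Networks.** Let $p_i(w)$ be the network's output on example $i\le n$ multiplied by the label, and let $G_i(w)$ be the vector used as its gradient. We take $p_i$ continuous and $G_i$ measurable.

**Assumption 2.1.** For an integer $L\ge1$, there are locally Lipschitz, semialgebraic, positively $L$-homogeneous functions $h_i$, with semialgebraic, positively $(L-1)$-homogeneous conservative fields $D_i$, satisfying the following. Let $\Gamma_i$ be the graph of $D_i$ over $\mathbb S$. For some $a>0$, all $u\in\mathbb S$ and all $\rho\ge1$,
$$\big|\rho^{-L}p_i(\rho u)-h_i(u)\big|+\operatorname{dist}\big((u,\rho^{1-L}G_i(\rho u)),\Gamma_i\big)\le C\rho^{-a}.$$

For an $L$-layer network with ReLUs, convolutions and max-pooling but no biases, take $h_i=p_i$, and the left side is zero. Further examples appear in Section 5. Applying the chain rule along rays gives Euler's identity,
$$\langle v,w\rangle=Lh_i(w)\quad\text{for }v\in D_i(w).\tag{2.1}$$

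Define the margin and its limiting version on $\mathbb S$ by
$$\gamma(w):=\frac{\min_ip_i(w)}{\|w\|^L},\qquad f(u):=\min_ih_i(u).$$
Call $u\in\mathbb S$ a *KKT direction* if $f(u)>0$ and
$$Lf(u)\,u\in\operatorname{conv}\bigcup_{i:\,h_i(u)=f(u)}D_i(u).$$
Equivalently, $u/f(u)^{1/L}$ satisfies the KKT conditions for minimizing $\|w\|^2$ subject to $h_i(w)\ge1$, with $D_i$ as the generalized derivatives.

**Losses.** The negative gradient of the empirical risk $\mathcal R$ is computed as $\sum_i\omega_i(w)G_i(w)$. We assume that the weights $\omega_i$ are positive and continuous, and that
$$ce^{-p_i(w)}\le\omega_i(w)\le Ce^{-p_i(w)}\quad\text{whenever }\min_jp_j(w)\ge0.$$
This covers the exponential and logistic losses. It also covers multiclass cross-entropy, with $p_i$ ranging over differences between a correct and an incorrect logit.

The dual variable is $q(w):=\omega(w)/\sum_j\omega_j(w)\in\Delta_n$. Since $xe^{-x}\le1$,
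$$\sum_iq_i(w)\big(p_i(w)-\min_jp_j(w)\big)\le C\quad\text{whenever }\min_jp_j(w)\ge0.\tag{2.2}$$

## 3 Analysis of Algorithm 1

> **Algorithm 1.**
> **Input:** $w_0$, momentum factor $\beta\in[0,1)$, continuous step rule $\lambda:\mathbb R^d\to(0,\infty)$. Set $g_{-1}=0$.
> **For** $t=0,1,2,\ldots$
> 1. Draw $\hat q_t\in[0,n]^n$ with conditional mean $q(w_t)$.
> 2. $s_t\gets\lambda(w_t)\sum_i\hat q_{t,i}G_i(w_t)$, and $g_t\gets\beta(g_{t-1}+s_t)$.
> 3. $w_{t+1}\gets w_t+s_t+g_t$ (Nesterov form), or $w_{t+1}\gets w_t+s_t+g_{t-1}$ (heavy-ball form).

Line 1 includes full batches, independent uniform minibatches, and adaptive sampling of one example from $q(w_t)$.

A step rule has *order* $N>0$ if for every $\gamma>0$ there is a constant $C$ with
$$\lambda(w)\|w\|^{L-2}\le C(\ln\|w\|)^{-N}\quad\text{whenever }\|w\|\ge2\text{ and }\gamma(w)\ge\gamma.\tag{3.1}$$
Two rules are of main interest, each with arbitrary $\eta>0$.

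- *Constant steps:* $\lambda(w)=\eta\sum_i\omega_i(w)$. This is ordinary gradient descent or SGD with step size $\eta$. It has every order $N$.
- *Normalized steps:* $\lambda(w)=\eta\,r^{2-L}(\ln r)^{-N}$ with $r=3+\|w\|$. This has order $N$.

Let $\mathcal E$ be the event that, along some subsequence of times,
$$\|w_t\|\to\infty,\qquad \|g_{t-1}\|/\|w_t\|\to0,\qquad\liminf\gamma(w_t)>0.$$

**Theorem 3.1.** *Suppose Assumption 2.1 holds and the step rule has order $N$. There are $N_0<\infty$, depending only on $(h_i,D_i)_{i\le n}$, and $c>0$, depending also on $N$, such that the following hold almost surely on $\mathcal E$.*

1. *The norm $\|w_t\|$ tends to infinity, and every limit point of $w_t/\|w_t\|$ is a KKT direction. The margin has a limit $\gamma_\infty>0$, and*
$$|\gamma(w_t)-\gamma_\infty|=\mathcal O\big((\ln\|w_t\|)^{-c}\big).$$
2. *If $N>N_0$, and in particular with constant steps, there is a KKT direction $u_\infty$ with*
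$$\Big\|\frac{w_t}{\|w_t\|}-u_\infty\Big\|=\mathcal O\big((\ln\|w_t\|)^{-c}\big).$$
3. *With constant steps, $\ln\|w_t\|=\Omega(\ln\ln t)$. With normalized steps, $\ln\|w_t\|=\Omega(t^{1/(N+1)})$.*

*The limits and the implied constants may depend on the trajectory.*

The event $\mathcal E$ is necessary for part 1. Indeed, part 1 and (3.1) give $\|s_t\|=o(\|w_t\|)$, so $\mathcal E$ holds along the times at which $\|w_t\|$ sets a record.

For small steps, $\mathcal E$ also follows from the usual hypothesis of the gradient flow theory.

**Corollary 3.2.** *Suppose $p_i=h_i$ and $G_i(w)\in D_i(w)$, the risk is $\mathcal R=\frac1n\sum_ie^{-p_i}$, and $\mathcal R(w_0)<1/n$. With constant steps, the conclusions of Theorem 3.1 hold with probability tending to $1$ as $\eta\to0$.*

The rest of this section proves the deterministic core of Theorem 3.1. The reduction from Algorithm 1 is completed in Appendix B.

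### 3.1 Motivation from Gradient Flow

When $\|w\|$ is large, (2.2) says that $q(w)$ concentrates on the examples of smallest margin. After a change of time, the direction of $w$ therefore nearly follows gradient ascent on $f$. The following definition describes the errors we allow.

A *system* $(S,f,V)$ consists of a compact semialgebraic set $S\subset\mathbb R^d$, a Lipschitz semialgebraic function $f:S\to\mathbb R$, and sets $V^\epsilon(u)\subset\mathbb R^d$, with two properties.

- The sets $V^\epsilon(u)$ increase with $\epsilon$, and their graph over $(\epsilon,u)\in[0,1]\times S$ is compact and semialgebraic.
- There is a stratification of $S$ such that $f$ is $C^1$ on each stratum, and $P_yv=\nabla f(y)$ for all $v\in V^0(y)$.

Here and below, $P_y$ is the projection onto the tangent space of the stratum containing $y$, and $\nabla f(y)$ is the gradient of $f$ within that stratum.

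A *$\delta$-curve* is a continuous map $u:[0,T]\to S$, with $T\le1$, for which some measurable $v(\tau)\in V^\delta(u(\tau))$ satisfies
$$\Big\|u(\sigma')-u(\sigma)-\int_\sigma^{\sigma'}v(\tau)\,d\tau\Big\|\le\delta\quad\text{for all }\sigma\le\sigma'.$$

For networks, take $S=\mathbb S$ and $V^\epsilon(u):=(I-uu^\top)D^\epsilon(u)$, where
$$D^\epsilon(u):=\Big\{\sum_iq_iv_i:\ q\in\Delta_n,\ \sum_iq_i\big(h_i(u)-f(u)\big)\le\epsilon,\ \max_i\operatorname{dist}\big((u,v_i),\Gamma_i\big)\le\epsilon\Big\}.\tag{3.2}$$
To check the second property, stratify $\mathbb S$ compatibly with the sets $\{h_i=f\}$ and with the strata of every pair $(h_i,D_i)$. If $h_i(y)=f(y)$, then $h_i=f$ on the whole stratum of $y$, and the projection formula applies.

The set $V^0(u)$ is convex. By (2.1), if $f(u)>0$ and $0\in V^0(u)$, then $u$ is a KKT direction.

### 3.2 An Ascent Inequality

Fix a system. Let $X_j$ be the union of the strata of dimension at most $j$. These sets are closed, with $X_{-1}=\emptyset$ and $X_d=S$; the distance to $\emptyset$ is $\infty$. The next two lemmas are proved in Appendix A.

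**Lemma 3.3.** *There is an integer $K\ge2$ such that the following holds for all small $r>0$, all $j$, and all $y\in X_j$ with $\operatorname{dist}(y,X_{j-1})\ge r/2$. Set $s=r^{K-1}$.*

*(a) If $y'\in X_j$ and $\|y'-y\|\le s$, then*
$$\|(I-P_y)(y'-y)\|+|f(y')-f(y)-\langle\nabla f(y),y'-y\rangle|\le r\|y'-y\|.$$

*(b) If $u\in S$, $\|u-y\|\le s$ and $v\in V^s(u)$, then $\|P_yv-\nabla f(y)\|\le r$.*

**Lemma 3.4** (Kurdyka–Łojasiewicz inequality). *There are a finite nonempty set $\mathcal C\subset\mathbb R$ and $\theta\in(0,1)$ such that $\|\nabla f(y)\|\ge c\operatorname{dist}(f(y),\mathcal C)^\theta$ for all $y\in S$.*

**Theorem 3.5.** *There are $b\in(0,1)$ and an increasing function $\Psi:\mathbb R\to\mathbb R$ such that, for all small $\delta$, every $\delta$-curve satisfies*
$$\max_{\tau\le T}\|u(\tau)-u(0)\|+T\operatorname{dist}\big(f(u(0)),\mathcal C\big)\le\Psi\big(f(u(T))\big)-\Psi\big(f(u(0))\big)+\delta^b.$$
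*On bounded intervals, $\Psi$ is $b$-Hölder and has a Lipschitz inverse.*

*Proof.* Define radii $r_0>\cdots>r_{d+1}=\delta$ by $r_{j+1}=r_j^{K+1}$. Write $\epsilon:=r_0$, which is a fixed positive power of $\delta$.

**Step 1: cutting the curve.** We proceed through levels $j=0,\ldots,d$. Level $j$ receives at most $r_j^{-K}$ closed time intervals with disjoint interiors, on which $\operatorname{dist}(u(\tau),X_{j-1})\ge r_j$. Level $0$ receives $[0,T]$.

Cut the received intervals into windows of length at most $r_j^K$, using at most $2r_j^{-K}$ windows in all. In each window, consider the times at which $\operatorname{dist}(u(\tau),X_j)\le r_{j+1}$.

- If there are none, pass the window to level $j+1$.
- Otherwise, declare the interval between the first and last such times a *piece*. Pass on the at most two remaining intervals of positive length.

By continuity, the curve has distance at least $r_{j+1}$ from $X_j$ on every interval passed on. There are at most $4r_j^{-K}\le r_{j+1}^{-K}$ such intervals, as required. Since $X_d=S$, level $d$ passes on nothing. The pieces therefore tile $[0,T]$.

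**Step 2: one piece.** Let $[\sigma,\sigma']$ be a piece of level $j$, with length $\Delta\le r_j^K$. Choose $y,y'\in X_j$ within $r_{j+1}$ of $u(\sigma),u(\sigma')$ respectively. Then $\operatorname{dist}(y,X_{j-1})\ge r_j/2$.

Since $v$ is bounded and $\delta\le r_{j+1}$, both $y'$ and the whole piece lie within $C\Delta+3r_{j+1}\le r_j^{K-1}$ of $y$. Thus Lemma 3.3 applies with $r=r_j$. Part (b) gives
$$P_y(y'-y)=\int_\sigma^{\sigma'}P_yv(\tau)\,d\tau+\mathcal O(r_{j+1})=\Delta\nabla f(y)+\mathcal O(r_j\Delta+r_{j+1}).$$
Part (a) bounds both the normal component of $y'-y$ and the Taylor error of $f$ by $\mathcal O(r_j\Delta+r_{j+1})$. As $f$ is Lipschitz, we obtain
$$\|u(\sigma')-u(\sigma)-\Delta\nabla f(y)\|+\big|f(u(\sigma'))-f(u(\sigma))-\Delta\|\nabla f(y)\|^2\big|\le C(r_j\Delta+r_{j+1}).\tag{3.3}$$
Over level $j$, the right sides sum to at most $C(r_j+2r_j^{-K}r_{j+1})=3Cr_j$. Over all levels, they sum to at most $C\epsilon$.

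**Step 3: summing the pieces.** Index the pieces by $l$. Let $\Delta_l$ and $y_l$ be as above, and let $E_l$ be the right side of (3.3). Put
$$k_l:=\|\nabla f(y_l)\|,\qquad A:=\sum_l\Delta_lk_l.$$
Each piece stays within $\epsilon$ of its point $y_l$, so (3.3) gives $\max_\tau\|u(\tau)-u(0)\|\le A+C\epsilon$. By Lemma 3.4 and boundedness of $f$, for every $l$,
$$\operatorname{dist}(f(u(0)),\mathcal C)\le\operatorname{dist}(f(y_l),\mathcal C)+C(A+\epsilon)\le C(k_l+A+\epsilon).$$
Multiplying by $\Delta_l$ and summing shows that the left side of the theorem is at most $C(A+\epsilon)$.

It remains to bound $A$. Define
$$\Psi_\epsilon(z):=\int_0^z\big(\operatorname{dist}(x,\mathcal C)+\epsilon\big)^{-\theta}dx.$$
By the mean value theorem, the increment of $\Psi_\epsilon\circ f$ over piece $l$ is $\mu_l$ times that of $f$, where $\mu_l=\Psi_\epsilon'(z)$ for some $z$ within $C\epsilon$ of $f(y_l)$. Lemma 3.4 gives
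$$\frac{c}{k_l+\epsilon^\theta}\le\mu_l\le\epsilon^{-\theta}.$$
Using (3.3) and $k^2/(k+x)\ge k-x$, this increment is at least $c\Delta_l(k_l-\epsilon^\theta)-\epsilon^{-\theta}E_l$. Summing over $l$,
$$A\le C\big(\Psi_\epsilon(f(u(T)))-\Psi_\epsilon(f(u(0)))\big)+C\epsilon^\theta+C\epsilon^{1-\theta}.$$

Finally, $|\Psi_\epsilon-\Psi_0|\le C\epsilon^{1-\theta}$, because $\int_0^\infty(x^{-\theta}-(x+\epsilon)^{-\theta})\,dx=\epsilon^{1-\theta}/(1-\theta)$. Take $\Psi$ to be the resulting multiple of $\Psi_0$, and take $b$ small enough to absorb the constants. ∎

### 3.3 Margin Analysis

We now concatenate curves of increasing accuracy.

**Proposition 3.6.** *Let $u:[0,\infty)\to S$ be divided into epochs with lengths in $[T_0,1]$, where $T_0>0$. Suppose epoch $j$ is a $\delta_j$-curve, with $\delta_j=\mathcal O(j^{-\kappa})$ for some $\kappa>0$. Then:*

- *$f(u(\tau))$ converges at rate $\mathcal O(\tau^{-c})$, and every limit point $u_\infty$ of $u$ satisfies $0\in\operatorname{conv}V^0(u_\infty)$;*
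- *if $\kappa b>1$, then $u(\tau)$ converges at rate $\mathcal O(\tau^{-c})$.*

*The exponent $c>0$ depends only on $\kappa$ and $b$.*

*Proof.* Let $f_j$ be the value of $f$ at the start of epoch $j$, and let $o_j$ be the largest displacement from the start during that epoch. Put $z_j=\Psi(f_j)$ and $\epsilon_j=j^{-\min\{1,\kappa b\}}$. For large $j$, Theorem 3.5 gives
$$o_j+T_0\operatorname{dist}(f_j,\mathcal C)\le z_{j+1}-z_j+Cj^{-\kappa b}.\tag{3.4}$$

Suppose $i\ge j$ and $z_{i+1}<z_i$. By (3.4), both $z_i-z_{i+1}$ and $\operatorname{dist}(f_i,\mathcal C)$ are at most $C\epsilon_j$. Hence $[z_{i+1},z_i]$ lies in the $C\epsilon_j^b$-neighborhood of the finite set $\Psi(\mathcal C)$. Any net decrease of $z$ is covered by such intervals, so
$$z_k\ge z_i-C\epsilon_j^b\quad\text{for all }k\ge i\ge j.\tag{3.5}$$
The bounded sequence $z_j$ thus has a limit $z_\infty=\Psi(f_\infty)$, and $z_j\le z_\infty+C\epsilon_j^b$. By (3.4), $f_\infty\in\mathcal C$.

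Summing (3.4) from $j$ to $2j$ yields an index $i\in[j,2j]$ with $\operatorname{dist}(f_i,\mathcal C)\le C\epsilon_j$. For large $j$, this distance equals $|f_i-f_\infty|$. Then (3.5) gives $z_k\ge z_\infty-C\epsilon_j^b$ for all $k\ge2j$.

Therefore $|z_j-z_\infty|\le C\epsilon_j^b$, and (3.4) gives $o_j\le C\epsilon_j^b$. This proves the rate for $f$. If $\kappa b>1$, summing (3.4) also gives
$$\sum_{i\ge j}o_i\le C\epsilon_j^b+Cj^{1-\kappa b},$$
which proves the rate for $u$.

Lastly, since $o_j\to0$, any limit point $u_\infty$ is the uniform limit of a subsequence of epochs. On these epochs, compactness of the graph of $V$ places every $v(\tau)$ within $o(1)$ of $V^0(u_\infty)$. The average of $v$ over epoch $j$ has norm at most $(o_j+\delta_j)/T_0\to0$. Hence $0\in\operatorname{conv}V^0(u_\infty)$. ∎

Appendix B shows that on $\mathcal E$, Algorithm 1 almost surely generates such a curve, with $\kappa=N/4$ and with $\ln\|w_t\|$ of order $j$ during epoch $j$. This gives Theorem 3.1 with $N_0=4/b$.

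## 4 Analysis of Algorithm 2

For linear predictors, we can handle a momentum factor tending to $1$, with explicit constants. Let $z_i=-y_ix_i$, where $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. Let the unit vector $\bar u$ attain the maximum margin $\bar\gamma>0$.

> **Algorithm 2** (Ji et al., 2021). Set $w_0=g_{-1}=0$.
> **For** $t=0,1,2,\ldots$
> 1. Sample $i_t$ with probabilities proportional to $\exp\langle w_t,z_i\rangle$.
> 2. $g_t\gets\frac t{t+1}(g_{t-1}+z_{i_t})$, and $w_{t+1}\gets w_t-g_t-z_{i_t}$.

Ji et al. use these parameters in experiments. Their guarantee is $\mathcal O(1/\sqrt t)$, and applies to a version with small steps and no momentum.

**Theorem 4.1.** *For every $t\ge1$,*
$$\mathbb E\,\gamma(w_t)\ge\bar\gamma-\frac{16}{\bar\gamma t}-\frac{4\ln n}{\bar\gamma t^2}.$$

*Proof.* The function $F(w)=\ln\sum_i\exp\langle w,z_i\rangle$ is convex, $1$-smooth and $1$-Lipschitz, and $z_{i_j}$ has conditional mean $\nabla F(w_j)$. Put
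$$m_j:=g_{j-1}+z_{i_j},\qquad v_j:=w_j+g_{j-1},$$
so that $v_0=0$ and $v_{j+1}=w_j-z_{i_j}=v_j-m_j$. By induction, $\|g_j\|\le j/2$ and $\langle-g_j,\bar u\rangle\ge\bar\gamma j/2$. Consequently
$$\bar\gamma(j+1)/2\le\|m_j\|\le j+1,\qquad\|w_t\|\ge\bar\gamma t^2/4.$$

Smoothness and convexity at $w_j$ give
$$F(v_{j+1})\le F(v_j)-\langle\nabla F(w_j),g_{j-1}+z_{i_j}\rangle+\tfrac12.$$
Expanding $\|m_j\|^2$ and taking expectations cancels the inner products with $g_{j-1}$, leaving
$$\mathbb E\big[F(v_{j+1})+\tfrac12\|m_j\|^2\big]\le\mathbb E\big[F(v_j)+\tfrac12\|g_{j-1}\|^2\big]+1.$$
Let $a_j=\frac{2j+1}{2(j+1)^2}$. Since $g_j=\frac j{j+1}m_j$, summing gives
$$\mathbb E[F(v_t)+Q]\le\ln n+t,\qquad Q:=\tfrac12\|m_{t-1}\|^2+\sum_{j=0}^{t-2}a_j\|m_j\|^2.$$

For every real $x$, we have $\bar\gamma x-a_jx^2\le\bar\gamma^2/(4a_j)\le\bar\gamma^2(j+2)/4$. Using $\|v_t\|\le\sum_{j<t}\|m_j\|$,
$$\bar\gamma\|v_t\|-Q\le\frac{\bar\gamma^2(t-1)(t+2)}8+t-\frac{\bar\gamma^2t^2}8\le2t.$$
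The function $F+\bar\gamma\|\cdot\|$ is $2$-Lipschitz and $\|w_t-v_t\|\le t/2$, so
$$\mathbb E\big[F(w_t)+\bar\gamma\|w_t\|\big]\le\ln n+4t.$$
To conclude, note that
$$F(w_t)+\bar\gamma\|w_t\|\ge\|w_t\|\big(\bar\gamma-\gamma(w_t)\big)\ge\tfrac14\bar\gamma t^2\big(\bar\gamma-\gamma(w_t)\big).\qquad∎$$

The order $1/(\bar\gamma t)$ is optimal for predictors built from $t<n$ examples, by the sparsity argument familiar from Frank–Wolfe methods (Clarkson, 2010). Take $y_ix_i=\gamma e_0+\sqrt{1-\gamma^2}\,e_i$. The maximum margin is at least $\gamma$, whereas any such predictor has margin at most $\gamma\big(1+\frac{1-\gamma^2}{\gamma^2t}\big)^{-1/2}$.

## 5 Other Architectures and Objectives

### 5.1 Biases, Skip Connections and Smooth Activations

Consider a circuit built from constants, parameters, sums, products, and continuous activations $\sigma$. Backpropagation uses a bounded measurable function $\sigma'$, and we require that
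$$\sigma(z)-z_+\quad\text{and}\quad z\sigma'(z)-z_+\quad\text{are bounded},\qquad z_+:=\max\{z,0\}.$$
ReLU, softplus, SiLU and GELU qualify. Leaky ReLU and max-pooling can be built from ReLUs.

Give constants degree $0$ and parameters degree $1$. A product adds degrees, a sum takes the larger one, and an activation preserves degree.

**Proposition 5.1.** *If every $p_i$ is such a circuit of degree $L\ge1$, and $G_i$ is computed by backpropagation, then Assumption 2.1 holds. The function $h_i$ is obtained by replacing each activation with a ReLU and deleting lower-degree summands.*

*Proof.* Treat nodes of degree $0$ as constants. Let $s=1/\rho$. At a node of degree $k$, multiply the value at $\rho u$ by $s^k$ and the gradient by $s^{k-1}$.

After this rescaling, parameters take values $u_j$ and products obey the usual rules. In a sum of degree $k$, an input of degree $k'$ is multiplied by $s^{k-k'}$. An activation with rescaled input $z$, rescaled output $z'$ and derivative $\mu$ satisfies
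$$|z'-z_+|\le Cs,\qquad|\mu z-z_+|\le Cs,\qquad\mu\in I,$$
where $I$ is a compact interval containing $[0,1]$ and the range of $\sigma'$.

The tuples $(s,u,\text{output},\text{gradient})$ consistent with these relations, for $s\in[0,1]$, form a compact semialgebraic set. Its slice at $s=0$ describes $h_i$, together with backpropagation in which the ReLU derivative at zero ranges over $I$. Let $D_i$ be the convex hull of those gradients, extended homogeneously. It obeys the chain rule, by induction on the circuit, because an absolutely continuous function has derivative zero almost everywhere on its zero set.

The largest distance from a tuple with parameter $s$ to the slice at zero is a semialgebraic function of $s$. It tends to zero by compactness, and so is at most $Cs^a$ for some $a>0$. Since $h_i$ is Lipschitz on $\mathbb S$, Assumption 2.1 follows. ∎

For these networks, $\mathcal E$ requires the top-degree part of the network to separate the data.

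### 5.2 General Nonsmooth Objectives

Nothing in Section 3.2 is specific to margins.

**Corollary 5.2.** *Let $F$ be locally Lipschitz and semialgebraic, with a semialgebraic conservative field $D$. Suppose*
$$x_{t+1}=x_t-\tfrac{\eta}{t+1}(v_t+\zeta_t),$$
*where $v_t\in D(x_t)$ and the $\zeta_t$ are uniformly bounded martingale differences. Almost surely on the event that $(x_t)$ is bounded, it converges to a point $x_\infty$ with $0\in D(x_\infty)$.*

*Proof.* Take $S$ to be a closed ball of integer radius containing the iterates, and take $f=-F$. Let $V^\epsilon(u)$ consist of all $v$ such that $(u,-v)$ is within $\epsilon$ of the graph of $D$ over $S$.

Interpolate the iterates linearly, giving step $t$ duration $\eta/(t+1)$, and use epochs of unit length. The steps in epoch $j$ have duration $\mathcal O(e^{-j/\eta})$. By Azuma's inequality and Borel–Cantelli, all late epochs are $e^{-j/(3\eta)}$-curves. Now apply Proposition 3.6. ∎

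## 6 Application: The Cost of Unnormalized Steps

The $\mathcal O(1/\ln t)$ margin rate of linear gradient descent does not survive depth.

**Proposition 6.1.** *Consider one example, the exponential loss, and the tied-weight network $p(x,y)=x^3+\frac32xy^2$, whose maximum margin is $1$. Start from $(1,1)$ with $\beta=0$. With any constant step size,*
$$1-\gamma(w_t)=\Omega\big((\ln\ln t)^{-2}\big).$$
*With normalized steps, $1-\gamma(w_t)=\mathcal O(t^{-c})$.*

*Proof.* Put $z=y/x$. For $x>0$, the margin is
$$\frac{1+\frac32z^2}{(1+z^2)^{3/2}}=1-\tfrac38z^4+\mathcal O(z^6).$$
With $\mu_t=3\lambda(w_t)x_t$ and $\nu_t=\mu_t/(1+\mu_t)$, the updates are
$$x_{t+1}=x_t\big(1+\mu_t+\mu_tz_t^2/2\big),\qquad z_{t+1}=\frac{z_t}{1+\nu_tz_t^2/2}.$$
Hence $z_t\in(0,1]$, and
$$\nu_t\le z_{t+1}^{-2}-z_t^{-2}\le2\nu_t\le2\ln(x_{t+1}/x_t).$$

If $\sum_t\nu_t$ were finite, then $x_t$ would be bounded and $\mu_t$ would be bounded below, a contradiction. Thus $x_t\to\infty$ and $z_t\to0$ under either rule, and Theorem 3.1 gives the upper bound.

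With constant steps, $x_{t+1}-x_t\le Ce^{-x_t}$, so $x_t=\mathcal O(\ln t)$. Then $z_t^{-2}\le1+2\ln x_t=\mathcal O(\ln\ln t)$, which gives the lower bound. ∎

## 7 Concluding Remarks and Open Problems

We showed that directional convergence survives discretization, sampling, momentum and nonsmoothness together, and that normalization gives polynomial rates at every depth. As in the gradient flow theory, the limit is a KKT direction and need not maximize the margin globally.

The exponents in Theorem 3.1 come from semialgebraic geometry, and our proof gives no useful numerical values for them. Are they universal for generic data? Is the restriction $N>N_0$ necessary?

A second question concerns the momentum factor $t/(t+1)$, which we handle only for linear predictors. For deep networks, the limiting dynamics appear to be of second order, so Theorem 3.5 does not apply directly.

Finally, Proposition 5.1 does not cover normalization layers or softmax attention.

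## Appendix A. Two Semialgebraic Lemmas

*Proof of Lemma 3.3.* Fix $j$ and $r\in(0,1)$. We first show that (a) and (b) hold for some $s\in(0,r/4]$.

The admissible points $y$ form a compact subset of $X_j\setminus X_{j-1}$, and each $j$-dimensional stratum is relatively open in $X_j$. If (a) failed for arbitrarily small $s$, there would be violating pairs $y_k,y_k'$ converging to a common point of one stratum. This is impossible, since the stratum and the restriction of $f$ to it are $C^1$.

If (b) failed for arbitrarily small $s$, compactness would give violating triples with $y_k,u_k\to y$ and $v_k\to v\in V^0(y)$. Both $P_y$ and $\nabla f(y)$ are continuous on the stratum, so this contradicts $P_yv=\nabla f(y)$.

The supremum of the valid $s$ is thus a positive function of $r$. It is semialgebraic because (a) and (b) are first-order statements. By its Puiseux expansion, it exceeds $r^{K-1}$ for some $K\ge2$ and all small $r$. Take the largest $K$ over $j$. ∎

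*Proof of Lemma 3.4.* This is standard (Kurdyka, 1998); we prove the form used here. For $z\in f(S)$, define
$$\phi(z):=\inf\{\|\nabla f(y)\|:f(y)=z\}.$$
For $\epsilon>0$, choose $y_\epsilon(z)$ semialgebraically in $(\epsilon,z)$ so that
$$f(y_\epsilon(z))=z,\qquad\|\nabla f(y_\epsilon(z))\|\le\phi(z)+\epsilon.$$

Outside finitely many points, any semialgebraic curve $y$ with $f(y(z))=z$ is $C^1$ and locally contained in one stratum. Differentiating gives
$$1\le\|\nabla f(y(z))\|\,\|y'(z)\|.\tag{A.1}$$

The lengths $\int\|y_\epsilon'\|$ are bounded uniformly in $\epsilon$, since each coordinate is bounded and has a bounded number of monotone pieces. By (A.1), $\phi$ cannot vanish on an interval. It therefore has finitely many zeros.

Away from these zeros, set $y(z):=y_{\phi(z)}(z)$. Let $\mathcal C$ consist of the zeros of $\phi$, the exceptional points of $y$, and the boundary of $f(S)$. On $f(S)\setminus\mathcal C$, (A.1) gives $\phi\ge1/(2\|y'\|)$.

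Since $y$ is bounded, its Puiseux expansions at points of $\mathcal C$ have nonnegative exponents. Hence $\|y'(z)\|\le C\operatorname{dist}(z,\mathcal C)^{-\theta}$ for some $\theta\in(0,1)$. ∎

## Appendix B. Omitted Proofs from Section 3

Call time $t$ *$(\gamma,\epsilon)$-good* if
$$\gamma(w_t)\ge\gamma,\qquad\|w_t\|\ge1/\epsilon,\qquad\|g_{t-1}\|\le\epsilon\|w_t\|.$$

**Lemma B.1.** *For all $\gamma,\pi>0$ there is $\epsilon>0$ such that, conditionally on any history ending at a $(\gamma,\epsilon)$-good time, the conclusions of Theorem 3.1 hold with probability at least $1-\pi$. The choice of $\epsilon$ depends on the step rule only through (3.1).*

*Proof.* Use the system defined by (3.2). Fix $\gamma_0\in(0,\gamma)\setminus\mathcal C$, and put
$$\mu:=\tfrac14\min\{\gamma_0,\operatorname{dist}(\gamma_0,\mathcal C)\}.$$
Below, $J$ is sufficiently large, $\delta:=J^{-N/2}$, and constants are independent of $J$.

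**Removing momentum.** Let $\tilde w_t=w_t+\chi g_{t-1}$, where $\chi=\beta/(1-\beta)$ for the Nesterov form and $\chi=1/(1-\beta)$ for the heavy-ball form. In either case,
$$\tilde w_{t+1}=\tilde w_t+s_t/(1-\beta).$$
Write $\tilde w_t=\rho_tu_t$ with $u_t\in\mathbb S$, and define
$$\alpha_t:=\frac{\lambda(w_t)\|w_t\|^{L-1}}{(1-\beta)\rho_t},\qquad\xi_t:=\|w_t\|^{1-L}\sum_i\hat q_{t,i}G_i(w_t).$$
Then $\tilde w_{t+1}=\rho_t(u_t+\alpha_t\xi_t)$. Note that $\alpha_t$ is determined before $\hat q_t$ is drawn. Let $\bar\xi_t$ be the conditional mean of $\xi_t$.

**One step.** Call time $t$ *$J$-regular* if
$$\ln\rho_t\ge J,\qquad\|g_{t-1}\|\le\delta\rho_t,\qquad f(u_t)\ge\gamma_0-\mu.$$
At such a time, $\|w_t-\tilde w_t\|\le C\delta\rho_t$ and $\|w_t\|^{-a}+\|w_t\|^{-L}\le\delta$, so $\gamma(w_t)\ge\gamma_0/2$. Assumption 2.1, together with (2.1), (2.2) and (3.1), gives
$$\alpha_t\le C\delta^2,\quad\|\xi_t\|\le C,\quad\bar\xi_t\in D^{C\delta}(u_t),\quad\langle\xi_t,u_t\rangle\ge0,\quad\langle\bar\xi_t,u_t\rangle\ge\gamma_0/2.\tag{B.1}$$
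In particular, $\rho_{t+1}\ge\rho_t$, and
$$\begin{aligned}
u_{t+1}&=u_t+\alpha_t(I-u_tu_t^\top)\xi_t+\mathcal O(\alpha_t^2),\\
\ln\rho_{t+1}&=\ln\rho_t+\alpha_t\langle\xi_t,u_t\rangle+\mathcal O(\alpha_t^2),\\
\|g_t\|/\rho_{t+1}&\le\beta\|g_{t-1}\|/\rho_t+C\delta^2\le\delta.
\end{aligned}\tag{B.2}$$

**One epoch.** Start at a $J$-regular time $t_0$ with $f(u_{t_0})\ge\gamma_0$. End the epoch at the first $t_1$ with $\sum_{t_0\le t<t_1}\alpha_t\ge T_0$. Here $T_0\le1/2$ is a constant, chosen so that steps of the form (B.2) with $\sum\alpha_t\le2T_0$ change $f$ by at most $\mu$.

By induction, every time in the epoch is $J$-regular. The iterates stay in a compact annulus, where $\lambda$ is bounded below, so $t_1<\infty$. Moreover, $\sum\alpha_t^2\le C\delta^2$ over the epoch.

Apply Azuma's maximal inequality coordinatewise to the martingales
$$\sum\alpha_t(I-u_tu_t^\top)(\xi_t-\bar\xi_t)\qquad\text{and}\qquad\sum\alpha_t\langle\xi_t-\bar\xi_t,u_t\rangle,$$
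stopped at $t_1$. With conditional probability at least $1-Ce^{-c/\delta}$, all their partial sums have norm at most $\sqrt\delta$. Call the epoch *successful* in that case.

Give step $t$ duration $\alpha_t$. At elapsed time $\sigma$ within this step, set
$$u:=\frac{u_t+\sigma\xi_t}{\|u_t+\sigma\xi_t\|},\qquad v:=(I-uu^\top)\bar\xi_t\in V^{C\delta}(u).$$
By (B.1) and (B.2), a successful epoch is a $C\sqrt\delta$-curve. It has three further properties.

1. *The norm grows.* We have $c_0\le\ln\rho_{t_1}-\ln\rho_{t_0}\le C$, where $c_0:=T_0\gamma_0/4$.
2. *The momentum term shrinks.* The epoch contains at least $c/\delta^2$ steps. The recursion in (B.2) therefore gives $\|g_{t_1-1}\|/\rho_{t_1}\le C\delta^2\le(J+c_0)^{-N/2}$.
3. *The margin stays large:* $f(u_{t_1})\ge\gamma_0$. If $f(u_{t_0})\ge\gamma_0+\mu$, this follows from the choice of $T_0$. Otherwise $\operatorname{dist}(f(u_{t_0}),\mathcal C)\ge3\mu$, and Theorem 3.5 shows that $\Psi\circ f$ increases by at least $3\mu T_0-(C\sqrt\delta)^b>0$.

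The next epoch can thus start at $t_1$, with $J+c_0$ in place of $J$.

**All epochs.** Choose the initial $J$ so large that
$$\sum_{j\ge0}C\exp\big(-c(J+c_0j)^{N/2}\big)\le\pi.$$
Then choose $\epsilon$ so that every $(\gamma,\epsilon)$-good time is $J$-regular and has $f(u_t)\ge\gamma_0$.

With probability at least $1-\pi$, all epochs succeed. In that case, epoch $j$ is an $\mathcal O(j^{-N/4})$-curve, and during it
$$\ln\|w_t\|=\Theta(j),\qquad\Big\|\frac{w_t}{\|w_t\|}-u_t\Big\|+|\gamma(w_t)-f(u_t)|=\mathcal O(j^{-N/2}).$$
Since $f(u_t)\ge\gamma_0-\mu>0$ throughout, Proposition 3.6 gives parts 1 and 2, with $N_0=4/b$.

For part 3, consider epoch $j$. With normalized steps, $\alpha_t=\Omega(j^{-N})$, so this epoch ends by iteration $\mathcal O(j^{N+1})$. With constant steps, $\lambda(w_t)\ge c\exp(-C\|w_t\|^L)$, so it ends by iteration $\exp(\exp(\mathcal O(j)))$. ∎

*Proof of Theorem 3.1.* Fix a rational $\gamma>0$, and consider the event that $(\gamma,\epsilon)$-good times exist for every $\epsilon>0$. Given $\pi$, choose $\epsilon$ by Lemma B.1 and condition on the history at the first good time. This shows that the event occurs and the conclusions fail with probability at most $\pi$, hence with probability zero. Countably many such events cover $\mathcal E$. ∎

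*Proof of Corollary 3.2.* We first recall the monotonicity argument of Lyu & Li (2020). Let $H=-\ln(n\mathcal R)\le\min_ih_i$, and put $\gamma=H(w_0)/(2\|w_0\|^L)>0$. Consider any solution, starting at $w_0$, of
$$\dot w=\mathcal R(w)\,v,\qquad v\in\sum_iq_i(w)D_i(w).\tag{B.3}$$
The chain rule gives $\dot H=\mathcal R\|v\|^2\ge0$, and (2.1) gives $\langle v,w\rangle\ge LH$. Hence
$$\dot H\ge\mathcal R\frac{\langle v,w\rangle^2}{\|w\|^2}\ge LH\frac{d}{d\tau}\ln\|w\|,\qquad\frac d{d\tau}\ln\|w\|\ge\frac{L\mathcal RH}{\|w\|^2}.$$
Thus $\gamma(w)\ge H/\|w\|^L\ge2\gamma$ at all times. Moreover, all solutions leave any given ball within a common finite time.

Given $\pi$, choose $\epsilon<1/\|w_0\|$ by Lemma B.1, uniformly over $\eta\le1$. Let $T$ be a time by which all solutions have reached norm $2/\epsilon$. Give each iteration duration $\eta/(1-\beta)$, and stop the algorithm at time $T$ or when $\|w_t\|\ge1/\epsilon$, whichever comes first.

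Up to this point, the steps and momentum terms are $\mathcal O(\eta)$, and the accumulated noise is $\mathcal O(\sqrt\eta)$ in probability. The right side of (B.3) has closed graph and convex values. By Arzelà–Ascoli, the uniform distance from the stopped interpolation of $\tilde w_t$ to the set of solutions of (B.3) on the same interval tends to zero in probability.

With probability tending to $1$, the algorithm therefore stops at a $(\gamma,\epsilon)$-good time. Apply Lemma B.1 and let $\pi\to0$. ∎
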